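\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\newcommand{\vX}{{\bf X}}
\newcommand{\vx}{{\bf x}}
\newcommand{\vy}{{\bf y}}
\newcommand{\vY}{{\bf Y}}
\newcommand{\vZ}{{\bf Z}}
\newcommand{\vw}{{\bf w}}
\newcommand{\vb}{{\bf b}}
\newcommand{\vB}{{\bf B}}
\newcommand{\vC}{{\bf C}}
\newcommand{\vI}{{\bf I}}
\newcommand{\vxi}{\boldsymbol{\xi}}
\newcommand{\vpsi}{\boldsymbol{\psi}}
\newcommand{\veta}{\boldsymbol{\eta}}
\newcommand{\veps}{\boldsymbol{\varepsilon}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{Model Checking and Variable Selection in Arbitrary Dimension\\
for Randomly Oriented Regression Functions}
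\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}

Let $Y$ be a response, $\vX$ a vector of $q$ covariates, and $Z$ a further covariate whose
significance is to be tested. The null regression function need not be smooth or sparse. We
assume instead that it is random, independent of the design, and has isotropic second
moments of unknown form on $\RR^q$ ($q\ge2$), the unit sphere ($q\ge3$) or the binary cube.
A uniformly rotated copy of any square integrable function on the sphere is an example.
Error rates are averaged over this randomness. A convex program yields an estimator of a
linear effect of $Z$ that is exactly minimax for every design and sample size. Given a
second moment bound, it also yields a test that keeps its level in finite samples. The main
theorem shows that, for independent observations and $|Z|\le1$, the information of the
procedure is at least $\sum_i\Var(Z_i|\vX_i)-Cn^{22/23}\log n$ with high probability,
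where $C$ is universal. Hence effects of order $n^{-1/2}$ are detectable whenever
$E\Var(Z|\vX)$ stays away from zero, however fast $q$ grows. The bound fails on the real
line. On the two-dimensional sphere, statistics that correlate the residuals of linear
smoothers cannot attain this rate. Under random relabelling of the covariates, the test
gives variable selection with finite-sample control of the false discovery rate, for
arbitrary functions of binary covariates and for sparse index models with Gaussian
coefficients.

\medskip
\noindent\textbf{Keywords:} Nonparametric regression; Significance testing; Curse of
dimensionality; Index models; Minimax linear estimation; False discovery rate.

\section{Introduction}

Write $m(\vX,Z)=E(Y|\vX,Z)$ for the regression of a response $Y$ on a $q$ dimensional
vector $\vX$ and one more covariate $Z$. To decide whether $Z$ is needed is to test whether
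$m(\vX,Z)=m_1(\vX)$ for some function $m_1$. Zambom and Akritas (2012) test this hypothesis
by applying a one-way ANOVA statistic to kernel regression residuals, and they turn the
test into a variable selection procedure through the false discovery rate (FDR). Their
theory requires two derivatives and $q\le3$, and concerns alternatives of size $n^{-1/4}$.
On the basis of simulations they suggest that, under a sparse model of the form
$m_1(\vx)=g(\vB\vx)$, model checking remains possible in arbitrary dimension.

Some assumption is unavoidable. Without one, no test has power above its level (Shah and
Peters, 2020). The usual assumptions guarantee that $m_1$, or the conditional law of $Z$,
is known or can be estimated accurately, and they grow more demanding with the dimension.
The index model suggests an assumption of a different kind. Hall and Li (1993) justified
the design condition of sliced inverse regression by treating the index direction as
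uniformly distributed. We apply that device to the testing problem itself. The link $g$ is
arbitrary, but the orientation of $\vB$ is unrelated to the design. It turns out that then
neither $\vB$ nor $g$ has to be estimated, and the number of indices may be as large as $q$.

All that is used is isotropy: $E\,m_1(\vx)m_1(\vy)$ depends on $\|\vx-\vy\|$ alone, in an
unknown way. This leaves room for strong confounding, since $Z$ may depend on $\vX$
arbitrarily and its correlation with the realized $m_1(\vX)$ may be of order one. It also
leaves room for functions that cannot be learned from $n$ observations.

Consider the model $Y=m_1(\vX)+\theta Z+\zeta$ with $|Z|\le1$, and let $\tau^2$ bound the
sum of $E\,m_1(\vx)^2$ and the error variance. We show that the minimax risk for $\theta$,
given the design, is exactly $\tau^2/\cI$, where $\cI$ is the value of a convex program. Our
main result is that, for independent observations,
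\[
\cI\ \ge\ \sum_{i=1}^n\Var(Z_i|\vX_i)-Cn^{22/23}\log n
\]
with high probability. The constant $C$ depends neither on $q$ nor on the design. For iid
observations from a fixed law the minimax risk is asymptotic to
$\tau^2/\{nE\Var(Z|\vX)\}$. This is the efficiency bound of the partially linear model with
error variance $\tau^2$. Thus an unknown isotropic function of any number of covariates
costs no more than additional white noise of the same variance.

The price is that level, risk and FDR are averages over the law of $m_1$. They are not
guarantees for each realization, which is why there is no conflict with the hardness
theorem.

Section \ref{sec:check} defines the test and states its properties. Section
\ref{sec:compare} relates it to earlier work and shows that residuals from a linear
smoother cannot replace the convex program. Section \ref{sec:select} treats variable
selection. Proofs are in the Appendix.

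\section{Nonparametric Model Checking}\label{sec:check}

\subsection{The Hypothesis and the Test Statistic}

Let $\cD=\{(\vX_i,Z_i):i\le n\}$ be the design, and suppose that
\begin{equation}\label{model}
Y_i=m_1(\vX_i)+\eta(\vX_i,Z_i)+\zeta_i,\qquad i=1,\ldots,n.
\end{equation}
The function $\eta$ is nonrandom, and the hypothesis is $H_0:\eta=0$. The function $m_1$ is
random and independent of $\cD$. Given $\cD$ and $m_1$, the errors $\zeta_i$ are centered and
uncorrelated, with possibly unequal variances at most $\sigma^2$. The $\vX_i$ lie in one of
the spaces
\begin{equation}\label{spaces}
\RR^q\ \ (q\ge2),\qquad S^{q-1}=\{\vx\in\RR^q:\|\vx\|=1\}\ \ (q\ge3),\qquad
\{-1,1\}^q\ \ (q\ge1).
\end{equation}
We call $m_1$ \emph{isotropic} if $E\,m_1(\vx)m_1(\vy)=\kappa(\|\vx-\vy\|)$ for some
continuous function $\kappa$, and we put $M^2=\kappa(0)$. The basic examples are the
following.
\begin{itemize}
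\item On the sphere, $m_1(\vx)=g(\vB_0{\bf U}\vx)$, where $\vB_0$ is any $K\times q$ matrix,
${\bf U}$ is a uniformly distributed orthogonal matrix, and $g$ is any function with
$E\,m_1(\vx)^2<\infty$.
\item On the cube, $m_1(\vx)=g(\Gamma\vx)$, where $g$ is any function and $\Gamma$ is a
uniformly distributed signed permutation matrix.
\item On $\RR^q$, any mean square continuous homogeneous isotropic random field.
\end{itemize}

Every isotropic second moment function is $M^2$ times a mixture of the following kernels,
listed in the order of (\ref{spaces}):
\begin{equation}\label{kernels}
E\cos\{\sqrt{q\lambda}\,{\bf V}'(\vx-\vy)\},\ \ \lambda\ge0;\qquad
G_k(\vx'\vy),\ \ k\ge0;\qquad
E\prod_{l\in S_k}x_ly_l,\ \ 0\le k\le q.
\end{equation}
Here ${\bf V}$ is uniform on $S^{q-1}$, and $S_k$ is a uniformly chosen $k$-subset of
$\{1,\ldots,q\}$. The $G_k$ are the orthogonal polynomials for the weight
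$(1-t^2)^{(q-3)/2}$ on $[-1,1]$, normalized by $G_k(1)=1$. The first two representations are
due to Schoenberg (1938, 1942), and the third is the Fourier--Walsh expansion.

Let $\cC$ consist of the identity matrix $\vI$ and the $n\times n$ matrices obtained by
evaluating the relevant kernels at the pairs $(\vX_i,\vX_j)$. Set
\[
\Lambda(\vw)=\sup_{\vC\in\cC}\vw'\vC\vw\ \ge\ \|\vw\|^2 .
\]
The vector $\vxi$ with entries $\xi_i=m_1(\vX_i)+\zeta_i$ then satisfies
\begin{equation}\label{moment}
E\{(\vw'\vxi)^2|\cD\}\le\tau^2\Lambda(\vw)\quad\mbox{for all }\vw\in\RR^n,
\end{equation}
with $\tau^2=M^2+\sigma^2$.

Our upper bounds use $m_1$ only through (\ref{moment}), which also covers the index model
on $\RR^q$,
\begin{equation}\label{index}
m_1(\vx)=g(\vB\vx+\vb),\qquad g\in L^2(\RR^K),\qquad M^2=a_0\|g\|_2^2 .
\end{equation}
Here $\vb$ is independent of $\vB$ and has a density bounded by $a_0$. By Lemma
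\ref{lem:planch}, (\ref{moment}) holds whenever the law of $\vB$ is invariant under right
multiplication by orthogonal matrices.

To construct the test, choose a function $\psi(\vx,z)$ with values in $[-1,1]$ that
describes a departure from $H_0$. It may be additive or an interaction. Let $\vpsi$ and
$\veta$ be the vectors of values of $\psi$ and $\eta$ on the design. Define the
\emph{information} $\cI$ by the convex program
\begin{equation}\label{program}
\sqrt{\cI}=\max\{\vw'\vpsi:\ \Lambda(\vw)\le1\},
\end{equation}
and let $\hat\vw$ be the maximizer of least Euclidean norm. The test statistic and the
estimator of $\theta$ in the model $\eta=\theta\psi$ are
\begin{equation}\label{stat}
T=(\hat\vw'\vY)^2/\tau^2,\qquad \hat\theta=\hat\vw'\vY/\sqrt{\cI}.
\end{equation}
The test rejects $H_0$ when $T\ge1/\alpha$. Neither quantity involves a bandwidth.

\subsection{Finite-sample and asymptotic results}

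\subsubsection{Level, risk and information}

\begin{thm}\label{thm:exact}
Fix any design with $\vpsi\ne0$, assume (\ref{moment}), and let $\alpha,\beta\in(0,1)$.
\begin{enumerate}
\item Under $H_0$, $ET\le1$ and $P(T\ge1/\alpha)\le\alpha$.
\item $P(T\ge1/\alpha)\ge1-\beta$ if, for some $\theta$,
\[
|\theta|\sqrt{\cI}-\|\veta-\theta\vpsi\|\ge\tau(\alpha^{-1/2}+\beta^{-1/2}).
\]
\item If $\eta=\theta\psi$, then $E(\hat\theta-\theta)^2\le\tau^2/\cI$. No estimator, linear
or not, has a smaller worst-case risk over $\theta\in\RR$, Gaussian isotropic $m_1$ and iid
Gaussian errors with $M^2+\sigma^2=\tau^2$.
\end{enumerate}
\end{thm}

Everything therefore depends on the size of $\cI$, which could be very small. On the real
line the kernels are $\cos\{t(x-y)\}$. Suppose the $X_i$ are linearly independent over the
rationals, as iid continuous variables almost surely are. By Kronecker's theorem the
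vectors $(\cos tX_i)_{i\le n}$ come arbitrarily close to $\vpsi$. Hence
$\Lambda(\vw)\ge(\vw'\vpsi)^2$ and $\cI\le1$ for every $n$. The proof of Theorem
\ref{thm:exact} applies to the line as well, so there the minimax risk never falls below
$\tau^2$. The main theorem says that in all the spaces (\ref{spaces}) essentially no
information is lost.

\begin{thm}\label{thm:main}
There is a universal constant $C$ with the following property. Let the pairs $(\vX_i,Z_i)$
be independent, with arbitrary distributions and with $\vX_i$ in one of the spaces
(\ref{spaces}). For every $u\ge\log(2n)$,
\begin{equation}\label{mainbound}
\cI\ \ge\ \sum_{i=1}^n\Var\{\psi(\vX_i,Z_i)|\vX_i\}-Cn^{22/23}u
\end{equation}
with probability at least $1-e^{-u}$, conditionally on $\vX_1,\ldots,\vX_n$.

If the pairs are iid, and their law and $\psi$ do not change with $n$, then $\cI/n$
converges in probability to $v(\psi)=E\Var\{\psi(\vX,Z)|\vX\}$.
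\end{thm}

The second assertion shows that the leading term of (\ref{mainbound}) is sharp. We have not
tried to optimize the exponent $22/23$.

\subsubsection{Power under local alternatives}

When no direction $\psi$ is singled out, let $\psi_1,\psi_2,\ldots$ be functions with values
in $[-1,1]$ whose scalar multiples are dense in $L^2(P)$ for every law $P$ of $(\vX,Z)$. Step
functions that take rational values on finitely many boxes with rational corners will do.
With $T_l$ the statistic (\ref{stat}) for $\psi_l$, put
\begin{equation}\label{omni}
\bar T=\sum_{l\ge1}2^{-l}T_l .
\end{equation}
Under $H_0$ we have $E\bar T\le1$, so rejecting when $\bar T\ge1/\alpha$ again gives level
$\alpha$ for every $n$.

\begin{thm}\label{thm:local}
Let the pairs $(\vX_i,Z_i)$ be iid with $\vX_i$ in one of the spaces (\ref{spaces}), and let
(\ref{moment}) hold with a fixed $\tau$.
\begin{enumerate}
\item {\bf (Given direction, arbitrary dimension)} Let $q$, the law of the design, $\psi$ and
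the law of $m_1$ vary arbitrarily with $n$, subject to $\liminf v(\psi)>0$. If
$\eta=a\psi/\sqrt{nv(\psi)}$ with a constant $a$ such that
$|a|>\tau(\alpha^{-1/2}+\beta^{-1/2})$, then $\liminf P(T\ge1/\alpha)\ge1-\beta$.
\item {\bf (General alternatives)} Let the law $P$ of the design be fixed. If
$\eta=\rho_n\eta_0$, where $\eta_0\in L^2(P)$ is not a function of $\vX$ alone and
$\sqrt n|\rho_n|\to\infty$, then $\bar T\to\infty$ in probability.
\end{enumerate}
\end{thm}

\subsection{Practical considerations}

\subsubsection{Calibration}

The weights and the estimator do not involve $\tau$, but the test needs an upper bound for
it. If $m_1$ is isotropic and $|Y|\le1$ under $H_0$, as with a binary response, then
$\tau=1$ is valid, because $E(\zeta_i^2|\cD)\le1-M^2$.

The critical value $1/\alpha$ is conservative for Gaussian models. Its order cannot be
improved under (\ref{moment}) alone. To see this, take $\alpha\le1/2$ and
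$\theta=\tau/\sqrt{2\alpha\cI}$. Let $\vxi$ equal $\theta\vpsi$ with probability $2\alpha$
and zero otherwise. Then (\ref{moment}) holds, so a level $\alpha$ test rejects the data
$\vY=\theta\vpsi$ with probability at most $1/2$.

An averaged level also says something about individual functions. By Markov's inequality,
the realizations of $m_1$ for which the level exceeds $\alpha/\epsilon$ have probability at
most $\epsilon$.

\subsubsection{An explicit version for Gaussian indices}

The remainder in (\ref{mainbound}) decays slowly. For a narrower class of models one can
obtain explicit constants for every $n$, and can form residuals without looking at $Z$. Fix
$p>1$ and suppose that $\vX_1,\ldots,\vX_n\in\RR^q$ are distinct. Minimize
\begin{equation}\label{sdp}
\frac12\sum_{i,j}\|\vX_i-\vX_j\|^2Q_{ij}^2-\sum_{i,j}Q_{ij}+p\tr Q
\end{equation}
over positive semidefinite matrices $Q$. Let $R_p$ be the orthogonal projection on the null
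space of a minimizer. If there are ties, let $R_p$ be a limit of such projections as a
perturbation of the points vanishes.

\begin{thm}\label{thm:sdp}
For every $q\ge1$ and every design, $\tr R_p\ge(1-1/p)n$. Suppose that $m_1$ has the form
(\ref{index}) with $\vB=s{\bf G}$, where ${\bf G}$ has iid $N(0,1)$ entries and $s$ is an
independent variable with any nonincreasing density on $(0,\infty)$. Then
\[
E\{(\vw'\vxi)^2|\cD\}\le(pM^2+\sigma^2)\|\vw\|^2\quad\mbox{for all $\vw$ in the range of
$R_p$.}
\]
\end{thm}

Thus one degree of freedom is spent per $p$ observations, as in an ANOVA with cells of size
$p$. With $p=2$, the statistic $(\vpsi'R_2\vY)^2/(2\tau^2\|R_2\vpsi\|^2)$ has null mean at
most one. For independent observations,
$E(\|R_2\vpsi\|^2|\vX_1,\ldots,\vX_n)\ge(n/2)\min_i\Var\{\psi(\vX_i,Z_i)|\vX_i\}$.

\section{Comparisons: Model Checking Procedures}\label{sec:compare}

\subsection{Brief literature review}

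One group of tests smooths the response over $\vX$. It includes those of Fan and Li (1996),
Lavergne and Vuong (2000), Zambom and Akritas (2012), and Lavergne, Maistre and Patilea
(2015). Shah and Peters (2020) and Lundborg, Kim, Shah and Samworth (2024) allow general
regression methods, provided that they converge fast enough. Local permutation tests rest on
smoothness of the conditional laws; see Chen, Hore and Barber (2026). Such conditions
reflect a real barrier. Over H\"older classes, root-$n$ estimation of the expected
conditional covariance requires average smoothness at least $q/4$ (Robins, Tchetgen
Tchetgen, Li and van der Vaart, 2009). Limits on pointwise validity are discussed by
Sutherland (2026). The procedures of Cand\`es, Fan, Janson and Lv (2018) avoid assumptions
on $m_1$ by taking the law of the covariates as known.

The program (\ref{program}) belongs to the tradition of minimax linear estimation (Donoho,
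1994), and Theorem \ref{thm:exact} is a saddle point argument of a familiar kind. Javanmard
and Montanari (2014) and Hirshberg and Wager (2021) bound the values of such programs by
inserting weights that cannot be observed, and we borrow that idea. The efficiency theorem
of Hirshberg and Wager, the closest result we know, asks that a class of
\emph{functions} be Donsker. Here the functions are unrestricted. What is small is the class
of their \emph{second moment kernels}, with an entropy bound of the type used for
U-processes (Nolan and Pollard, 1987) that turns out to be free of the dimension. Worst-case
calibration over a class of covariances is also used in spatial econometrics by M\"uller and
Watson (2022), who bound the average pairwise correlation. We place no bound on the strength
or range of the dependence.

The existence of a projection with the properties in Theorem \ref{thm:sdp} follows, up to a
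constant, from the noncommutative maximal ergodic inequality of Yeadon (1977). One applies
it to the Gaussian Schur multipliers considered by Junge and Xu (2007, Section 8.3). We give
a direct proof, which identifies the projection through (\ref{sdp}).

\subsection{Comparison with residual-based statistics}

Suppose that $Y$ and $Z$ are regressed on $\vX$ by linear smoothers that depend on the
$\vX_i$ alone, such as kernel, spline or kernel ridge estimators with fixed tuning. The
covariance of the residuals has the form $\vZ'A\vY$. Normalize it by $\tr A=1$, which makes
it unbiased for $\theta$ when $\eta=\theta z$ and the $Z_i$ are independent fair signs.

\begin{thm}\label{thm:bilinear}
Let $\vX_1,\ldots,\vX_n\in S^2$ be fixed points at mutual distances at least
$c_0n^{-1/2}$, and let $A$ be any nonrandom matrix with $\tr A=1$. There exist independent
$Z_i\in\{-1,1\}$ with variance $3/4$, and a Gaussian isotropic $m_1$ with $M=1$, such that
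under $H_0$
\[
E(\vZ'A\vY)^2\ge c_1n^{-1/2},
\]
where $c_1>0$ depends only on $c_0$.
\end{thm}

The worst-case root mean squared error of every such statistic is thus at least of order
$n^{-1/4}$. In the same setting, with high probability over the $Z_i$, the mean squared
error of $\hat\theta$ is at most $\{4/3+o(1)\}\tau^2/n$. The nonlinear dependence of
$\hat\vw$ on $\vZ$ is therefore essential.

\section{From Model Checking to Variable Selection}\label{sec:select}

\subsection{The selection procedure}

Now let $\vX_i\in[-1,1]^d$, $d\ge2$, contain all the covariates, and let
$Y_i=m(\vX_i)+\zeta_i$. We assume that the labels and signs of the covariates carry no
information about their roles. That is, $m(\vx)=m_0(\Gamma\vx)$ for a uniformly distributed
signed permutation matrix $\Gamma$. Two models are covered.
\begin{enumerate}
\item[(a)] The covariates take the values $\pm1$, and $m_0$ is an arbitrary function. Put
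$M^2=2^{-d}\sum_{\vx}m_0(\vx)^2$.
\item[(b)] $m_0(\vx)=g\{\vB(x_1,\ldots,x_k)'+\vb\}+\sum_{l>k}\theta_lx_l$, where $g$ and $\vb$
are as in (\ref{index}) and $\vB$ has iid $N(0,s^2)$ entries. Put
$M^2=a_0\|g\|_2^2+\sum_l\theta_l^2$. None of $g$, $K$, $k$, $s$ and the $\theta_l$ is known.
\end{enumerate}
The variables $\Gamma$, $\vB$, $\vb$ and the design are independent. Given all of them, the
errors are centered and uncorrelated with variances at most $\sigma^2$. A bound
$\tau^2\ge M^2+\sigma^2$ is known.

Coordinate $l$ of $m_0$ is called \emph{linear with slope $\theta_l$} if
$m_0(\vx)-\theta_lx_l$ does not involve $x_l$. In model (b) we use this term only for $l>k$.
A linear coordinate with slope zero is \emph{null}, and $d_0$ is the number of null
coordinates. Each covariate has the status of the coordinate to which $\Gamma$ sends it.

\begin{enumerate}
\item For each $j$, form a family $\cC_j$ from the vectors $\vX_{i(-j)}$ that omit covariate
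$j$. In model (a) use the family for the cube. In model (b) use $\vI$ together with the
kernels
\begin{equation}\label{sparse}
\frac{\vx'\vy}{d-1}\quad\mbox{and}\quad
E\exp\Big\{-t\sum_{l\in S_k}(x_l-y_l)^2\Big\},\qquad t\ge0,\ \ 0\le k\le d-1,
\end{equation}
where $S_k$ is a uniformly chosen $k$-subset of the $d-1$ remaining coordinates.
\item Compute the statistic $\bar T_j$ of (\ref{omni}) from $\cC_j$, taking
$\psi_1(\vx)=x_j$. Let $\cI_j$ be the information for this $\psi_1$.
\item Let $\hat k$ be the largest $k$ such that at least $k$ of the $\bar T_j$ are at least
$d/(\alpha k)$. Select the covariates with $\bar T_j\ge d/(\alpha\hat k)$. If there is no
such $k$, select none.
\end{enumerate}
Step 3 is the e-BH rule of Wang and Ramdas (2022). It needs no logarithmic correction for
dependence.

\subsection{False discovery rate and power}

\begin{thm}\label{thm:select}
Assume model (a) or model (b).
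\begin{enumerate}
\item For every $n$, every $d$ and every design, the FDR, averaged over $m$ and the errors,
is at most $\alpha d_0/d$.
\item Fix the design and put $\cI_*=\min_j\cI_j$. Suppose that $r$ linear coordinates satisfy
\[
|\theta_l|\sqrt{\cI_*}\ge\tau\big\{2\sqrt{d/(\alpha r)}+\beta^{-1/2}\big\}.
\]
Then the expected fraction of the corresponding covariates that are missed is at most
$2\beta$. If the $\vX_i$ are iid, $E\Var(X_j|\vX_{(-j)})\ge v$ for all $j$, and
$\log d=o(n^{1/24})$, then $\cI_*\ge n\{v-o_p(1)\}$.
\item Let $d$ be fixed and let the $\vX_i$ be iid from a fixed law $P$. Condition on a
realization $m\in L^2(P)$. With probability tending to one, every covariate $j$ with
$E\Var\{m(\vX)|\vX_{(-j)}\}>0$ is selected.
\end{enumerate}
\end{thm}

The threshold in part 2 is of order $n^{-1/2}$ when $r$ is proportional to $d$. For very
sparse signals it grows like $\sqrt{d/r}$, because the calibration uses second moments only.

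\appendix
\bigskip\bigskip
\noindent{\LARGE\bf Appendix}

\section{Auxiliary Results}

Throughout, $C$ denotes a universal constant that may change from line to line, $\|\cdot\|_F$
is the Frobenius norm, and $\preceq$ is the positive semidefinite order. A
\emph{$\delta$-net} of a family of $n\times n$ matrices is a subfamily that comes within
Frobenius distance $\delta n$ of every member.

We use the Hanson--Wright inequality (Rudelson and Vershynin, 2013, Theorem 1.1) in the
following form. If $\varepsilon_1,\ldots,\varepsilon_n$ are independent, centered and bounded
by $L$ in absolute value, then for every matrix $H$ and every $t\ge1$,
\begin{equation}\label{hw}
P\big(|\veps'H\veps-E\veps'H\veps|>CL^2\|H\|_F\,t\big)\le2e^{-t}.
\end{equation}

\begin{lemma}\label{lem:info}
Let $\cC$ be a nonrandom family of positive semidefinite $n\times n$ matrices with diagonal
entries at most one, containing $\vI$. Suppose that, for some $N_0\ge1$ and all
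$\delta\in(0,1]$, it has a $\delta$-net of at most $N_0\delta^{-9}$ elements. Let $\vpsi$
have independent entries in $[-1,1]$, with variances $v_i$, and define $\cI$ by
(\ref{program}). For $u\ge\log(2n)$, with probability at least $1-e^{-u}$,
\[
\cI\ge\sum_iv_i-Cn(N_0/n)^{1/23}u .
\]
\end{lemma}

\begin{proof}
Put $V=\sum_iv_i$ and $\gamma=(N_0/n)^{1/23}\ge n^{-1/23}$. We may assume $\gamma\le1$, since
otherwise the bound is negative for large enough $C$. For every $\vw$ we have
$\vw'\vpsi\le\sqrt{\cI\Lambda(\vw)}$, and so
\begin{equation}\label{witness}
\cI\ge2\vw'\vpsi-\Lambda(\vw).
\end{equation}
It suffices to exhibit one good $\vw$, which may depend on the unknown law of $\vpsi$.

Let $D$ be the diagonal matrix with entries $d_i=\max(v_i,\gamma)^{1/2}\le1$, and let
$\veps=D^{-1}(\vpsi-E\vpsi)$. The $\varepsilon_i$ are independent and centered. They have
variances $v_i/d_i^2\le1$ and are bounded by $L=2\gamma^{-1/2}$. For each $\vC\in\cC$,
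\begin{equation}\label{trace}
\tr(D\vC D)\le\sum_id_i^2\le\min(n,V+n\gamma).
\end{equation}

\emph{Removing a few directions.} Take $\delta=\gamma^2$ and a $\delta$-net
$\vC_1,\ldots,\vC_N$ with $N\le N_0\delta^{-9}$. Let $R$ be the projection on the span of those
eigenvectors of $\sum_lD\vC_lD$ whose eigenvalues are at most $\delta^2n$. This sum has trace
at most $Nn$, so
\begin{equation}\label{codim}
\tr(\vI-R)\le N\delta^{-2}\le N_0\gamma^{-22}=n\gamma .
\end{equation}
Write $H_{\vC}=RD\vC DR$. Each $H_{\vC_l}$ is positive semidefinite, with operator norm at most
$\delta^2n$ and trace at most $n$. Hence $\|H_{\vC_l}\|_F\le\delta n$. The map
$\vC\mapsto H_{\vC}$ does not increase Frobenius distances, so
$\|H_{\vC}\|_F\le2\gamma^2n$ for all $\vC\in\cC$. We take $\vw=DR\veps$ and $t=14u$.

\emph{The constraint.} We have $\vw'\vC\vw=\veps'H_{\vC}\veps$. By (\ref{trace}), its mean is
at most $\tr H_{\vC}\le V+n\gamma$. By (\ref{hw}), for each fixed $\vC$ it exceeds its mean
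by at most $Cn\gamma t$, except with probability $2e^{-t}$. Apply this to all members of a
$(\gamma^2/n)$-net, of which there are at most $N_0(n/\gamma^2)^9\le n^{11}$. Replacing an
arbitrary $\vC$ by the nearest member changes $\vw'\vC\vw$ by at most
$\gamma^2\|\veps\|^2\le4n\gamma$. Therefore
\[
\Lambda(\vw)\le V+Cn\gamma u
\]
except with probability $2n^{11}e^{-t}$.

\emph{The objective.} We have $\vw'\vpsi=\veps'RD^2\veps+\veps'RD\,E\vpsi$. By (\ref{codim}),
its mean is $\sum_iR_{ii}v_i\ge V-n\gamma$. Both $\|RD^2\|_F$ and $\|RD\,E\vpsi\|$ are at most
$\sqrt n$. By (\ref{hw}) and Hoeffding's inequality, $\vw'\vpsi$ is within
$C\gamma^{-1}\sqrt n\,t\le Cn\gamma t$ of its mean, except with probability $4e^{-t}$.

The exceptional probabilities add up to at most $6n^{11}e^{-14u}\le e^{-u}$. Substitution in
(\ref{witness}) proves the lemma.
\end{proof}

\begin{lemma}\label{lem:net}
Let $\vC_\lambda$, for $\lambda$ in a subset of $[0,\infty)$, be $n\times n$ matrices. Suppose
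that there are numbers $a_{ij}\ge0$ such that
\begin{equation}\label{twobounds}
|\vC_\lambda(i,j)-\vC_\mu(i,j)|\le Ca_{ij}|\lambda-\mu|,\qquad
|\vC_\lambda(i,j)|\le C(1+\lambda a_{ij})^{-1/4}.
\end{equation}
Then for every $\delta\in(0,1]$ the family has a $\delta$-net of at most $C\delta^{-9}$
elements, whatever the values of $n$ and the $a_{ij}$.
\end{lemma}

\begin{proof}
Let $F(s)=s/(1+s)$. For $0\le s\le t$ we have $F(t)-F(s)\ge\min(1,t-s)/\{2(1+s)^2\}$. Take
$\lambda<\mu$, and put $s=\lambda a_{ij}$ and $t=\mu a_{ij}$. By (\ref{twobounds}), the
difference of the two $(i,j)$ entries is at most $C\min(1,t-s)$ in absolute value, and also at
most $C(1+s)^{-1/4}$. Multiply the first bound by the eighth power of the second to get
\[
|\vC_\lambda(i,j)-\vC_\mu(i,j)|^9\le C\{F(\mu a_{ij})-F(\lambda a_{ij})\}.
\]
Let $\bar F(\lambda)=n^{-2}\sum_{i,j}F(\lambda a_{ij})\in[0,1]$. Averaging over $(i,j)$ and
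using Jensen's inequality gives
$(\|\vC_\lambda-\vC_\mu\|_F/n)^9\le C|\bar F(\mu)-\bar F(\lambda)|$. Cut $[0,1]$ into intervals
of length at most $\delta^9/C$, and pick one $\lambda$ from each nonempty preimage under
$\bar F$.
\end{proof}

\begin{lemma}\label{lem:planch}
Let $m_1$ have the form (\ref{index}), and let $\hat g$ be the Fourier transform of $g$,
normalized so that $\|\hat g\|_2=\|g\|_2$. For any points $\vx_i$ and numbers $w_i$,
\[
E\Big\{\sum_iw_im_1(\vx_i)\Big\}^2\le a_0\int|\hat g(\omega)|^2
\sum_{i,j}w_iw_j\,E\cos\{\omega'\vB(\vx_i-\vx_j)\}\,d\omega .
\]
\end{lemma}

\begin{proof}
Condition on $\vB$ and bound the density of $\vb$ by $a_0$. The function
$\vb\mapsto\sum_iw_ig(\vB\vx_i+\vb)$ has Fourier transform
$\hat g(\omega)\sum_iw_i\exp({\rm i}\omega'\vB\vx_i)$. Apply Plancherel's identity and average
over $\vB$.
\end{proof}

If the law of $\vB$ is orthogonally invariant on the right, then $\vB'\omega$ is spherically
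symmetric. The kernel in Lemma \ref{lem:planch} is then a mixture of the first family in
(\ref{kernels}), as claimed after (\ref{index}).

\section{Proofs of Theorems}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:exact}}]
The vector $\hat\vw$ is determined by the design. It satisfies $\hat\vw'\vpsi=\sqrt{\cI}$ and
$\|\hat\vw\|\le1$, and $E(\hat\vw'\vxi)^2\le\tau^2$ by (\ref{moment}). Part 1 and the upper
bound in part 3 follow. For part 2, note that
\[
|\hat\vw'\vY|\ge|\theta|\sqrt{\cI}-\|\veta-\theta\vpsi\|-|\hat\vw'\vxi|,
\]
and that the last term exceeds $\tau\beta^{-1/2}$ with probability at most $\beta$.

For the lower bound, let $\bar\cC$ be the closed convex hull of $\cC$, which is compact. Put
$h(\vC)=\inf\{\vw'\vC\vw:\vw'\vpsi=1\}$. By the minimax theorem,
\[
1/\cI=\inf_{\vw'\vpsi=1}\ \max_{\vC\in\bar\cC}\vw'\vC\vw=h(\vC^*)
\]
for some $\vC^*\in\bar\cC$. On positive definite matrices, $h(\vC)=1/(\vpsi'\vC^{-1}\vpsi)$ is
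continuous. Moreover $h\{(1-\epsilon)\vC^*+\epsilon\vI\}\ge(1-\epsilon)/\cI$. Hence there are
positive definite finite convex combinations $\vC$ of members of $\cC$ with $h(\vC)$
arbitrarily close to $1/\cI$.

For such a $\vC$, $N(0,\tau^2\vC)$ is the law of $\vxi$ under a Gaussian isotropic $m_1$ and
iid Gaussian errors with $M^2+\sigma^2=\tau^2$. In the model
$\vY\sim N(\theta\vpsi,\tau^2\vC)$ with $\vC$ known, the generalized least squares estimator
is sufficient and has law $N(\theta,\tau^2h(\vC))$. The minimax risk over $\theta\in\RR$ in
this submodel is therefore $\tau^2h(\vC)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}}]
Condition on the $\vX_i$. Then $\cC$ is fixed and the entries of $\vpsi$ are independent. By
Lemmas \ref{lem:euclid}, \ref{lem:sphere} and \ref{lem:cube}, $\cC$ is the union of $\{\vI\}$
and at most four families that satisfy (\ref{twobounds}). By Lemma \ref{lem:net}, the
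hypothesis of Lemma \ref{lem:info} holds with a universal $N_0$. This proves
(\ref{mainbound}).

For iid pairs, Hoeffding's inequality shows that the sum in (\ref{mainbound}) is at least
$nv(\psi)-\sqrt{nu}$ with probability at least $1-e^{-u}$. Hence
\begin{equation}\label{iid}
P\big\{\cI/n\ge v(\psi)-Cn^{-1/23}\log(2n)\big\}\ge1-1/n .
\end{equation}

For the reverse inequality, let $f$ be a finite linear combination of functions
$\exp(-\|\vx-{\bf a}\|^2)$, and let ${\bf f}$ be the vector of its values at the $\vX_i$. Such
an $f$ lies in the reproducing kernel Hilbert space of $\exp(-\|\vx-\vy\|^2)$, and this kernel
is isotropic on each of the three spaces. Thus $|\vw'{\bf f}|\le c_f\Lambda(\vw)^{1/2}$ for all
$\vw$, where $c_f$ is the norm of $f$ in that space. It follows that
$\sqrt{\cI}\le\|\vpsi-{\bf f}\|+c_f$, and so
$\limsup\cI/n\le E\{\psi(\vX,Z)-f(\vX)\}^2$ almost surely. These functions $f$ are dense in
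$L^2$ of the law of $\vX$, so the right side can be made arbitrarily close to $v(\psi)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:local}}]
Part 1 follows from (\ref{iid}), whose constant is universal, and part 2 of Theorem
\ref{thm:exact}.

For part 2, put $v_0=v(\eta_0)>0$. Choose $l$ and $c$ such that
$\|\eta_0-c\psi_l\|_{L^2(P)}\le\sqrt{v_0}/4$. Since $v(\cdot)^{1/2}$ is a seminorm bounded by
the $L^2(P)$ norm, $|c|v(\psi_l)^{1/2}\ge3\sqrt{v_0}/4$. Let $\hat\vw$ and $\cI$ refer to
$\psi_l$. By (\ref{iid}) and the law of large numbers,
\[
|\hat\vw'\veta_0|\ge|c|\sqrt{\cI}-\|\veta_0-c\vpsi_l\|\ge\sqrt n\{\sqrt{v_0}/2-o_p(1)\}.
\]
Since $\hat\vw'\vxi=O_p(1)$ and $\sqrt n|\rho_n|\to\infty$, we get $T_l\to\infty$ in
probability. Finally $\bar T\ge2^{-l}T_l$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:sdp}}]
Let $\Delta_{ij}=\|\vX_i-\vX_j\|^2$, let ${\bf J}$ be the matrix of ones, and let $\circ$
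denote the entrywise product. The matrices $P_t=[\exp(-t\Delta_{ij})]$ and
$A_t=t^{-1}\int_0^tP_r\,dr$ are positive semidefinite with unit diagonal. We first show that
\begin{equation}\label{maximal}
\tr(\vI-R_p)\le n/p,\qquad R_pA_tR_p\preceq pR_p\quad\mbox{for all }t>0.
\end{equation}
Both properties pass to limits, so we may assume that the points are distinct.

Since $p>1$ and $\Delta_{ij}>0$ for $i\ne j$, the function (\ref{sdp}) is coercive on the
positive semidefinite cone and has a minimizer $Q$. Put $\Sigma={\bf J}-\Delta\circ Q$. The
gradient of (\ref{sdp}) at $Q$ is $p\vI-\Sigma$, so the optimality conditions are
\[
\Sigma\preceq p\vI,\qquad(p\vI-\Sigma)Q=0 .
\]

Let $Q\vw=0$. By Schur's product theorem, $t\mapsto\vw'(P_t\circ Q)\vw$ is nonnegative for
$t\ge0$, and it vanishes at $t=0$. Its derivative there, $-\vw'(\Delta\circ Q)\vw$, is
therefore nonnegative. Hence $\vw'\Sigma\vw\ge0$. On the range of $Q$, $\Sigma$ acts as
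multiplication by $p$. Thus $n=\tr\Sigma\ge p\tr(\vI-R_p)$.

Next, $A_t\circ\Delta=({\bf J}-P_t)/t$. Using Schur's theorem twice,
\[
A_t=A_t\circ(\Sigma+\Delta\circ Q)=A_t\circ\Sigma+t^{-1}(Q-P_t\circ Q)\preceq p\vI+t^{-1}Q .
\]
Since $QR_p=0$, this proves (\ref{maximal}).

For $\vB=s{\bf G}$, the matrix in Lemma \ref{lem:planch} is $E\,P_{s^2\|\omega\|^2/2}$. For
$\omega\ne0$ the variable $s^2\|\omega\|^2/2$ has a nonincreasing density, so its law is a
mixture of uniform laws on intervals $(0,t)$. The matrix is thus a mixture of the $A_t$. By
(\ref{maximal}), $m_1$ contributes at most $pM^2\|\vw\|^2$ for $\vw$ in the range of $R_p$.
The errors contribute at most $\sigma^2\|\vw\|^2$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:bilinear}}]
Use the uniform probability measure on $S^2$. Take a smooth function $h$, supported in a cap
of diameter less than $c_0n^{-1/2}$, with $\int h^2=1$ and $\int\|\nabla h\|^2\le c_2n$. Here
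$c_2$ depends only on $c_0$. Let $\mu_k$ be the squared norm of the component of $h$ in the
spherical harmonics of degree $k$. Then $\sum_k\mu_k=1$ and $\sum_kk(k+1)\mu_k\le c_2n$.

The randomly rotated function $h({\bf U}\vx)$ has second moments
$\sum_k\mu_kG_k(\vx'\vy)$, and it is never nonzero at two design points. Hence
$\vI=\sum_k\mu_k\vC_k$, where $\vC_k=[G_k(\vX_i'\vX_j)]$ has rank at most $2k+1$. Put
$f_k=\|\vC_k^{1/2}A\vC_k^{1/2}\|_F$. By the Cauchy--Schwarz and Jensen inequalities,
\[
1=\sum_k\mu_k\tr(\vC_k^{1/2}A\vC_k^{1/2})\le\sum_k\mu_k\sqrt{2k+1}\,f_k
\le(1+4c_2n)^{1/4}\sup_kf_k .
\]
Choose $k$ with $f_k^2\ge\frac12(1+4c_2n)^{-1/2}$, and let $m_1$ be the centered Gaussian
field with kernel $G_k$.

Draw ${\bf W}\sim N(0,\vC_k)$ independently of $m_1$. Given ${\bf W}$, let the $Z_i$ be
independent signs with means ${\rm sign}(W_i)/2$. The second moment matrix of the variables
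${\rm sign}(W_i)$ is $(2/\pi)[\arcsin\vC_k(i,j)]$. It dominates $(2/\pi)\vC_k$, by Schur's
theorem applied to the power series of the arcsine. Therefore
$E\vZ\vZ'\succeq\vC_k/(2\pi)$, and
\[
E(\vZ'A\vY)^2\ge\tr(A\vC_kA'\,E\vZ\vZ')\ge f_k^2/(2\pi).
\]
The same lower bound holds conditionally on some value of ${\bf W}$. That value defines the
required law of the $Z_i$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:select}}]
Fix the design. Condition on the event that $\Gamma$ sends covariate $j$ to a linear
coordinate $l$ with sign $e$. We claim that $\xi_i=Y_i-e\theta_lX_{ij}$ satisfies
(\ref{moment}) for the family $\cC_j$. Indeed, the rest of $\Gamma$ is a uniform signed
permutation of the other $d-1$ coordinates. In model (a), $m(\vx)-e\theta_lx_j$ is therefore
isotropic on $\{-1,1\}^{d-1}$, with second moment $M^2-\theta_l^2$. In model (b), the random
signs make the remaining linear terms uncorrelated with each other and with the index term.
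Their second moment kernel is $\sum_{l'\ne l}\theta_{l'}^2$ times the first kernel in
(\ref{sparse}). The index term depends on a uniformly chosen $k$-subset of the other
coordinates. By Lemma \ref{lem:planch}, its second moment matrix is dominated by
$a_0\|g\|_2^2$ times a mixture of the second kernels in (\ref{sparse}). This proves the claim.

\emph{Part 1.} The claim with $\theta_l=0$ gives
$E(\bar T_j1\{j\mbox{ null}\})\le P(j\mbox{ null})=d_0/d$. If any covariates are selected,
there are at least $\hat k$ of them, and each satisfies $1/\hat k\le\alpha\bar T_j/d$. The
proportion of false discoveries is thus at most $(\alpha/d)\sum_{j\ {\rm null}}\bar T_j$, whose
mean is at most $\alpha d_0/d$.

\emph{Part 2.} Apply the claim and part 2 of Theorem \ref{thm:exact} to $\psi_1$, with level
$\alpha r/(4d)$. Since $\psi_1$ has weight $1/2$ in (\ref{omni}), each of the $r$ covariates has
$\bar T_j\ge2d/(\alpha r)$ with probability at least $1-\beta$. Let $F$ be the fraction of them
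for which this fails, so that $EF\le\beta$. If $F\le1/2$, then $\hat k\ge r/2$ and all the
others are selected. If $F>1/2$, then $2F>1$. In both cases the fraction missed is at most
$2F$.

By Lemmas \ref{lem:net}, \ref{lem:cube} and \ref{lem:sparse}, each $\cC_j$ satisfies the
hypothesis of Lemma \ref{lem:info} with $N_0=C\log(2d)$. Apply that lemma conditionally on the
$\vX_{i(-j)}$, with $u=\log(2nd)$. Then use Hoeffding's inequality and a union bound over $j$.
With probability at least $1-1/n$,
\[
\cI_*/n\ge v-C\{\log(2d)/n\}^{1/23}\log(2nd).
\]
The last term tends to zero when $\log d=o(n^{1/24})$.

\emph{Part 3.} By the same lemmas, (\ref{iid}) holds for $\cC_j$ with a constant that depends
on $d$. The proof of part 2 of Theorem \ref{thm:local} now applies with $\eta_0=m$, $\rho_n=1$
and $\xi_i=\zeta_i$. It gives $\bar T_j\to\infty$ in probability, and any covariate with
$\bar T_j\ge d/\alpha$ is selected.
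\end{proof}

\section{Some Detailed Derivations}

This section verifies the required properties of the kernels, with constants free of the
dimension. All the kernels are bounded by one. For the second inequality in
(\ref{twobounds}) it is therefore enough to prove a bound $C(\lambda a_{ij})^{-1/4}$ or
$C(\lambda a_{ij})^{-1/2}$. We write $a$ for $a_{ij}$.

\begin{lemma}\label{lem:euclid}
For $q\ge2$, the kernels (\ref{kernels}) on $\RR^q$ satisfy (\ref{twobounds}) with
$a_{ij}=\|\vX_i-\vX_j\|^2$.
\end{lemma}

\begin{proof}
The $(i,j)$ entry is $E\cos\sqrt{q\lambda aV_1^2}$. The function $s\mapsto\cos\sqrt s$ has
Lipschitz constant $1/2$, and $E\,qV_1^2=1$. This gives the first inequality.

Put $W=q(V_1^2+V_2^2)$. Averaging over the angle of $(V_1,V_2)$ shows that the entry equals
$EJ_0(\sqrt{\lambda aW})$, where the Bessel function satisfies $|J_0(t)|\le t^{-1/2}$. For
$q=2$ we have $W=2$. For $q\ge3$ and $0\le s\le1$,
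$P(W\le s)=1-(1-s/q)^{(q-2)/2}\le s$. In both cases $EW^{-1/4}\le4/3$, so the entry is at most
$\frac43(\lambda a)^{-1/4}$ in absolute value.
\end{proof}

\begin{lemma}\label{lem:sphere}
For $q\ge3$, the kernels $G_k$ with $k$ even, and those with $k$ odd, each satisfy
(\ref{twobounds}) with $\lambda_k=k(k+q-2)/(q-1)$ and $a_{ij}=1-(\vX_i'\vX_j)^2$.
\end{lemma}

\begin{proof}
The polynomial $G_k-G_{k+2}$ vanishes at $\pm1$. Its quotient by $1-t^2$ has degree $k$ and is
orthogonal to all polynomials of lower degree for the weight $(1-t^2)^{(q-1)/2}$. The quotient
is thus a multiple of $\tilde G_k$, the analogue of $G_k$ in dimension $q+2$. Since
$G_k'(1)=\lambda_k$, differentiating at $t=1$ gives
\[
G_k(t)-G_{k+2}(t)=\tfrac12(\lambda_{k+2}-\lambda_k)(1-t^2)\tilde G_k(t).
\]
As $|\tilde G_k|\le1$, summing over consecutive degrees of the same parity proves the first
inequality.

For the second, let $k\ge1$ and $a=1-t^2>0$. If $q=3$, Bernstein's inequality for Legendre
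polynomials (Szeg\H{o}, 1975, Theorem 7.3.3) gives
$|G_k(t)|\le(k^2a)^{-1/4}\le(\lambda_ka)^{-1/4}$. If $q\ge4$, use Laplace's formula
\[
G_k(t)=\int_{-1}^1(t+{\rm i}s\sqrt a)^kf(s)\,ds,
\]
where $f$ is the probability density proportional to $(1-s^2)^{(q-4)/2}$. This density is
even and nonincreasing on $[0,1]$, and $f(0)\le\sqrt q$. Since
$|t+{\rm i}s\sqrt a|^2=1-a(1-s^2)$ and $e^{-y/2}\le y^{-1/2}$,
\[
|G_k(t)|\le(ka)^{-1/2}\int_{-1}^1(1-s^2)^{-1/2}f(s)\,ds\le\frac\pi2(ka)^{-1/2}.
\]
On the other hand, $(t+{\rm i}s\sqrt a)^k$ has an antiderivative in $s$ of modulus at most
$1/(k\sqrt a)$ on $[-1,1]$. The function $f$, extended by zero, has total variation $2f(0)$.
Integration by parts gives $|G_k(t)|\le2\sqrt q/(k\sqrt a)$. Because
$\lambda_k\le k+k^2/(q-1)$, the smaller of the two bounds is at most $C(\lambda_ka)^{-1/2}$.
\end{proof}

\begin{lemma}\label{lem:cube}
Divide the kernels (\ref{kernels}) on $\{-1,1\}^q$ into four families, according to the parity
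of $k$ and to whether $k\le q/2$. Each family satisfies (\ref{twobounds}) with
$\lambda=\min(k,q-k)$ and $a_{ij}=\min(r_{ij},q-r_{ij})/q$, where $r_{ij}$ is the Hamming
distance between $\vX_i$ and $\vX_j$.
\end{lemma}

\begin{proof}
Let $\chi_k(r)$ be the value of the $k$th kernel at Hamming distance $r$. This is the
normalized Krawtchouk polynomial. Replacing $\vy$ by $-\vy$ shows that
$\chi_k(q-r)=(-1)^k\chi_k(r)$. Replacing $S_k$ by its complement shows that
$\chi_{q-k}(r)=(-1)^r\chi_k(r)$. Within each family the $(i,j)$ entry is therefore
$\pm\chi_\lambda(qa)$, with a sign that does not depend on $k$.

Adding one random element to $S_k$ changes the product with probability $r/q$. Hence
$|\chi_{k+1}(r)-\chi_k(r)|\le2r/q$, which gives the first inequality. The second follows from
Lemma 2.2 of Harrow, Kolla and Schulman (2014): there is a universal $c>0$ such that
$|\chi_k(r)|\le\exp(-ckr/q)$ for all integers $0\le k,r\le q/2$.
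\end{proof}

\begin{lemma}\label{lem:sparse}
For $\delta\in(0,1]$, the matrices generated by (\ref{sparse}) have a $\delta$-net of at most
$C\delta^{-3}\log(2d)$ elements.
\end{lemma}

\begin{proof}
The first kernel contributes a single matrix. Write $\vC_{k,t}$ for the others. Fix $t$ and
$(i,j)$. Then $\vC_{k,t}(i,j)=E(c_1\cdots c_k)$, where $c_1,c_2,\ldots$ are the numbers
$\exp\{-t(X_{il}-X_{jl})^2\}\in[0,1]$ in random order. By exchangeability, the differences
\[
\vC_{k,t}(i,j)-\vC_{k+1,t}(i,j)=E\{(1-c_1)c_2\cdots c_{k+1}\}
\]
are nonnegative and nonincreasing in $k$. Their sum is at most one, so the $k$th is at most
$1/(k+1)$. Hence $C\delta^{-1}\log(2d)$ values of $k$ approximate all the others to within
$\delta/2$, uniformly over the entries and over $t$.

For fixed $k$, the entries lie in $[0,1]$ and are nonincreasing in $t$. Thus
$(\|\vC_{k,t}-\vC_{k,t'}\|_F/n)^2$ is at most the absolute difference between the average
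entries of the two matrices. So $C\delta^{-2}$ values of $t$ form a $(\delta/2)$-net for each
$k$.
\end{proof}

\end{document}
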